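# Streaming algorithms for certifying noisy judges on unlabeled data - a complete alarm for error correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Three noisy classifiers can be graded without an answer key if their errors are independent. This paper determines how much of that assumption can be checked from their decisions, and with what data sketch. For a pool of $N$ classifiers and $R$ labels, the most any alarm can report is the least error correlation over all answer keys.

Trios can miss this correlation entirely. There are pools in which every trio has exactly the sketch of independent classifiers that are 75% accurate, although no answer key gives the pool that accuracy. Quartets do better. Let $\delta$ be the typical distance from a quartet's sketch to that of independent classifiers whose label accuracies exceed one half by a fixed margin. Then one answer key brings the correlation of the whole pool down to $O(\delta+N^{-1/2})$.

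The main result drops every assumption about the classifiers. Suppose nearly all ensembles of size $2R$ in a large pool are within $\tau$ of an independent solution, with a different solution allowed for each. Then a single answer key has correlation $O(\tau^{1/R})$. Both the size $2R$ and the exponent $1/R$ are optimal. The theorems hold on every finite test and assume no distribution for its items.

## 1 Introduction

Checking a model can take more counters than fitting it. Suppose we believe that a stream of numbers takes only two values, and we keep the five sums
$$\sum_s x_s^{\,j},\qquad j=0,1,2,3,4.$$
The first four can always be matched by a distribution on two values $a$ and $b$, so a successful fit tells us nothing. With the fifth we can compute
$$\sum_s (x_s-a)^2(x_s-b)^2,$$
which vanishes exactly when the belief is true. This paper builds checks of the same kind for the error independence of classifiers.

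Corrada-Emmanuel [1] grades three independent binary classifiers from the eight counters of their voting patterns. That work asks how a principal with no answer key could know that the classifiers were independent on the test. It proposes to search a pool and reject the trios whose estimates are complex, out of range or irrational. Its hypothesis is that the severity of a failure reflects the size of the hidden correlation.

Such an alarm is *sound*: a failure proves that there is correlation. The harder question is what its silence proves. Each ensemble that passes may do so with its own prevalences, accuracies and imagined answer key. We call an alarm *complete* if its silence implies that one answer key makes the entire pool nearly independent.

Theorem 1 shows that no alarm based on trios is complete. Theorem 2 shows that quartets are complete for competent classifiers, with any number of labels, and that the severity of their failures measures the visible part of the correlation. Theorem 3 treats arbitrary classifiers, including those near the blind spots of [1], where accuracies and prevalences cannot be recovered stably.

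### 1.1 The residual of a data sketch

A test is a finite set $\Omega$ of items. The symbols $\mathbb E$ and $\Pr$ denote averages and proportions over it. There are $R\ge2$ labels, and $X_i(\omega)$ is the decision of classifier $i\in\{1,\dots,N\}$ on item $\omega$. The *data sketch* $f_I$ of an ensemble $I=(i_1,\dots,i_k)$ lists the frequencies of its $R^k$ voting patterns.

An *evaluation point* $\theta=(P;A_1,\dots,A_k)$ consists of label prevalences $P_\ell$ and confusion matrices $A_t(a|\ell)$. Independent classifiers at this point produce the sketch
$$T_\theta(a_1,\dots,a_k)=\sum_\ell P_\ell\prod_{t=1}^kA_t(a_t|\ell).$$
For $0<\gamma\le\frac12$, the point is *$\gamma$-competent* if $A_t(\ell|\ell)\ge\frac12+\gamma$ for all $t$ and $\ell$. The *residuals* of the ensemble are
$$d(I)=\min_\theta\|f_I-T_\theta\|_1,\qquad d_\gamma(I)=\min_{\theta\ \gamma\text{-competent}}\|f_I-T_\theta\|_1.$$
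Both are functions of the sketch alone.

### 1.2 A sample definition of error correlation for a pool

An *answer key* is any map $Y$ from items to labels. It determines prevalences and confusion matrices. For a label that the key never uses, we set the accuracies to one. The key is $\gamma$-competent if these matrices are. The error correlation of a pair under the key is
$$\Gamma_{ij}(Y)=\sum_\ell \Pr(Y=\ell)\sum_{a,b}\big|\operatorname{Cov}(\mathbf 1_{X_i=a},\mathbf 1_{X_j=b}\mid Y=\ell)\big|.$$
For two labels, this is four times the prevalence-weighted absolute pair correlation of [1].

Let $\Gamma(Y)$ be the root mean square of $\Gamma_{ij}(Y)$ over distinct pairs. Lemma 1 in the Supplement shows that, in a large pool, $\Gamma(Y)$ also controls the correlations of every fixed higher order. Define
$$\Gamma^*=\min_Y\Gamma(Y).$$
Any key could be the true one. So $\Gamma^*$ is the largest lower bound on the true correlation that follows from the decisions, even for a principal who stores all of them.

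### 1.3 Previous work and related topics

Condorcet's jury theorem derives the reliability of a majority from competence and independence. Ladha [4] extended it to correlated voters. Grading the voters themselves goes back to Dawid and Skene [5]. The uniqueness of the trio solution follows from Kruskal's theorem [6], and stable versions are known [7, 8]. These evaluation results take independence as given. Measurements on panels of language models show that it can fail badly [9].

Necessary conditions for independence are also old. Spearman's tetrad equations [10] use quartets, as does the method of Jaffe et al. [11] for finding dependent classifiers. Kasahara and Shimotsu [12] bound the number of latent classes from below by matrix ranks. The algebraic alarms of [1, 2, 3] are further necessary conditions. For two classes, Allman et al. [13] give necessary and sufficient conditions, but these use the joint table of all $N$ variables.

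The closest results concern identically distributed observations from a mixture. There, $2R$ observations determine a mixture of $R$ components among all mixtures, and four suffice for linearly independent components (Lindsay [14], Vandermeulen and Scott [15]). Wu and Yang [16] prove quantitative moment comparisons on the line. These works suggest the sizes and the exponent found here, and Theorem 1 uses the moment-matching device familiar from them. In Theorems 2 and 3 the classifiers may all differ, no mixture is assumed, and the local solutions need not agree. We know of no earlier completeness theorem in that setting.

Small average conditional covariance is Stout's *essential independence* [17]. Junker and Ellis [18] characterize monotone one-dimensional latent models for infinite pools, using conditions of unbounded order. Correlation rounding [19] and the regularity lemma of [20] make any pool nearly independent by conditioning, but the number of classes grows as the tolerance shrinks. An answer key has only $R$ classes.

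The proofs borrow the gluing of local solutions from program testing [21] and a determinant identity from volume sampling [22]. Growing the rank of a matrix of products, one variable at a time, is an idea from work on mixtures of product distributions [23].

## 2 Using trios to check error independence

Consider a binary test with labels $\alpha$ and $\beta$. On one eighth of the items every classifier says $\alpha$. On another eighth every classifier says $\beta$. On the rest, all $2^N$ voting patterns occur equally often. Every trio has the sketch
$$f_{\alpha\alpha\alpha}=f_{\beta\beta\beta}=\tfrac7{32},\qquad\text{all other frequencies }\tfrac3{32}.$$

This is exactly the sketch of independent classifiers with prevalence $\frac12$ and all label accuracies $\frac34$. The estimates are rational and in range, and all trios agree on them. Yet the average accuracy of the pool under any key is at most
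$$\frac14+\frac34\Big(\frac12+\frac1{2\sqrt N}\Big),$$
which is below $\frac34$ once $N\ge10$.

### 2.1 The drawbacks of checking with small ensembles

Comparing trios with each other cannot repair this, because the information is absent from their sketches.

**Theorem 1.** *Let $R\ge2$ and $N\ge2R$.*

*(a) There is a pool with $\Gamma^*\ge\frac1{64R}-\frac2N$ whose trio counters all equal those of an exactly independent, $\frac14$-competent pool.*

*(b) For every rational $0<h\le\frac1{2R}$, there is a pool with $\Gamma^*\ge4^{-R}h^2-\frac2N$ whose counters for ensembles of size $2R-1$ all equal those of an exactly independent pool. Its ensembles of size $2R$ all have $d(I)\le2(2R)!\,h^{2R}$.*

*Sketch of the proof.* A distribution on $R+1$ kinds of item can share its low moments with a distribution on $R$ kinds. An answer key cannot give each of the $R+1$ kinds its own label, and merging kinds creates correlation. Full proofs of all three theorems are in the Supplement. ∎

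## 3 A complete alarm for competent classifiers

Let $\delta$ be the root mean square of $d_\gamma(I)$ over quartets of distinct classifiers. Let $M$ be the plurality vote of the whole pool, with ties broken arbitrarily.

**Theorem 2.** *Take any pool with $N\ge4$, and put $\eta=\delta+N^{-1/2}$.*

*(a) With a constant depending only on $\gamma$,*
$$\Gamma(M)\le C_\gamma\min\big(\sqrt R\,\eta,\ \sqrt\eta\big).$$
*The same bound holds, in root mean square, for the $\ell_1$ distance between the table $P_\ell A_t(a|\ell)$ that a quartet fits to one of its members and that member's actual table against $M$.*

*(b) With positive constants depending only on $R$ and $\gamma$, every $\gamma$-competent key $Y$ satisfies*
$$c\,\big(\eta+\Pr(Y\ne M)\big)\ \le\ \Gamma(Y)+N^{-1/2}\ \le\ C\,\big(\eta+\Pr(Y\ne M)\big).$$

*Sketch of the proof.* Quartets that share a trio have nearly equal solutions, so the solutions glue into one evaluation point. That point defines a debiased vote on each item. A nonnegative quartic, like the one in the Introduction, forces this vote to be close to a single label. ∎

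Part (b) is a converse to the jury theorem. A large competent pool is nearly independent if and only if its quartets pass and its majority is nearly always right. No lower bound on the prevalences is needed.

### 3.1 The streaming alarm

Fix $\varepsilon\ge N^{-1/2}$. Draw $K=\lceil400/\varepsilon^2\rceil$ quartets independently before the stream starts, and keep $R^4$ counters for each. Ring if the mean of their squared residuals exceeds $2\varepsilon^2$.

Residuals are at most 2, so this mean has variance at most $4\delta^2/K$. By Chebyshev's inequality, with probability at least $0.99$, ringing implies $\delta>\varepsilon$ and silence implies $\delta<2\varepsilon$. In the first case every $\gamma$-competent key has correlation at least $c\varepsilon-N^{-1/2}$. In the second, $\Gamma(M)\le C\varepsilon$. One pass suffices, in any order, and the number of counters does not grow with the pool or the test.

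## 4 A complete alarm for arbitrary classifiers

Without competence, the gluing argument fails. Near a blind spot, very different evaluation points give almost the same sketch. Some classifiers may also be unable to tell certain labels apart, so different ensembles can see different parts of the key. A complete alarm still exists.

**Theorem 3.** *Take any pool with $N\ge2R$ and any $\tau\ge0$. Let $\rho$ be the fraction of ensembles of $2R$ distinct classifiers with $d(I)>\tau$. There is an answer key $Y$ with*
$$\Gamma(Y)\le C_R\Big(\tau^{1/R}+\big(\rho+1/N\big)^{1/(2R(R+2))}\Big).$$
*Conversely, the root mean square of $d(I)$ over these ensembles is at most $C_R(\Gamma^*+N^{-1/2})$.*

*Sketch of the proof.* The key is the $R$-means clustering of the items in the top $R-1$ principal components of their votes. If the clustering is poor, each classifier added to an ensemble can increase the rank of a matrix of vote products. After $R$ additions its rank exceeds $R$. A positivity argument transfers this rank to the joint sketch of two such ensembles, where independence forbids it. ∎

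Thus, for fixed $R$ and $N\to\infty$, we have $\Gamma^*\to0$ if and only if the average residual of ensembles of size $2R$ tends to zero. Theorem 1(b) shows that $2R$ cannot be lowered. It also gives pools with $\rho=0$ and $\Gamma^*\ge c_R\tau^{1/R}-2/N$, so the exponent $1/R$ cannot be raised.

For binary classification, sixteen counters per ensemble therefore always suffice. The cost of the blind spots is that the linear bound of Theorem 2 becomes a square root.

## 5 Advantages and disadvantages of a complete alarm

The theorems are inequalities between sample statistics. They apply when items are chosen adversarially, when classifiers collude, and when the pool was selected after looking at its decisions.

A complete alarm still cannot prove that the key it certifies is true. A pool may behave on some items exactly as if they had another label. Theorem 2(b) shows that, for large competent pools, this is the only source of correlation that quartets miss. For arbitrary pools, Section S4.5 shows that all nearly independent keys predict nearly the same behavior on most items.

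The guarantees concern averages over a large pool, and they say little about one chosen trio. The constants have not been optimized. We do not claim that the exponent of $\rho+1/N$ in Theorem 3 is sharp. No experiments are reported.

## 6 Broader impacts

Panels of automated judges are used where correct answers are costly to obtain. Section 2 shows that unanimous, plausible trio evaluations can overstate their quality. The alarms here test the assumption behind those evaluations. Labeled audits remain necessary to catch mistakes shared by the whole panel.

---

# Supplement

## S1 Introduction

Here $\operatorname{avg}$ and $\operatorname{rms}$ denote the mean and root mean square over classifiers drawn uniformly *with replacement*. In $T_\theta$, different positions are independent given the label even if they name the same classifier.

A list of length $k\le N$ has a repeat with probability at most $\binom k2/N$. It has none with probability at least $k!/k^k$. So an upper bound on an rms passes to distinct lists at the cost of a constant.

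We write $e_a$ for a coordinate vector, $\sigma_j$ for the $j$th largest singular value, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Unmarked norms are Hilbert space norms or operator norms.

The first lemma gives the soundness of both alarms. A qualitative version appears in [20].

**Lemma 1.** *Let $Y$ be any key, and let $T_I$ be the independent sketch built from its prevalences and confusion matrices. Over lists of length $k$,*
$$\operatorname{rms}\|f_I-T_I\|_1\le C_{R,k}\big(\Gamma(Y)+N^{-1/2}\big).$$

*Proof.* Put $v_i=e_{X_i}-A_i(\cdot|Y)$ and $Q(\omega,\omega')=\operatorname{avg}_i\langle v_i(\omega),v_i(\omega')\rangle$. Then $|Q|\le2$. For each label $\ell$ and each $j\ge2$,
$$\operatorname{avg}\big\|\mathbb E[\mathbf 1_{Y=\ell}\,v_{i_1}\otimes\dots\otimes v_{i_j}]\big\|_F^2=\mathbb E_{\omega,\omega'}\big[\mathbf 1_{Y(\omega)=Y(\omega')=\ell}\,Q(\omega,\omega')^j\big].$$
For $j=2$ the left side is at most $\Gamma(Y)^2+1/N$. For larger $j$ the right side is at most $2^{j-2}$ times its value for $j=2$.

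Now expand $f_I=\mathbb E\bigotimes_t\big(A_{i_t}(\cdot|Y)+v_{i_t}\big)$. The term with no $v$ is $T_I$. Terms with exactly one $v$ vanish. The others have just been bounded. ∎

## S2 Theorem 1: pools that small ensembles cannot detect

Let $\mu$ be a finite distribution on probability vectors $p$ over the labels, with all weights and coordinates rational. Draw $p$ from $\mu$, and let the $N$ classifiers answer independently according to $p$. Build a finite test that contains each pair of a vector $p$ and a voting pattern in exactly this proportion. Duplicating items gives any two such tests the same size. If $\mu$ has $R$ atoms, the key that names the atom makes the pool exactly independent.

Let $V=\operatorname{avg}_ie_{X_i}$ be the vector of vote shares. For every key $Y$,
$$\mathbb E\|V-p\|^2\le\frac1N,\qquad \mathbb E\|V-\mathbb E[V|Y]\|^2\le\Gamma(Y)+\frac1N.$$
The second bound follows by expanding the square over pairs of classifiers.

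Suppose $\mu$ has $R+1$ atoms, each of weight at least $w$, at mutual distances at least $2s$. Since $\mathbb E[V|Y]$ takes at most $R$ values, some atom is at distance at least $s$ from all of them. Hence $\mathbb E\|p-\mathbb E[V|Y]\|^2\ge ws^2$, and
$$\Gamma^*\ge\frac{ws^2}2-\frac2N.\tag{1}$$

*Part (b).* Use vectors supported on two labels, with first coordinate $p_j=\frac12+(j-R)h$ for $0\le j\le2R$. Give $p_j$ the weight $2^{1-2R}\binom{2R}j$. The even indices form a distribution with $R+1$ atoms. The odd indices form one with $R$ atoms.

The difference of their averages of a polynomial is $2^{1-2R}$ times its finite difference of order $2R$. The probability of a voting pattern of $k$ classifiers on the two labels is a polynomial of degree $k$ with leading coefficient $\pm1$. So the two pools have equal sketches for $k<2R$. For $k=2R$, they differ by $2^{1-2R}(2R)!\,h^{2R}$ on each of $2^{2R}$ patterns. Apply (1) to the even pool with $w=2^{1-2R}$ and $s=h$.

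*Part (a).* Take the two binary distributions from part (b) with $R=2$ and $h=\frac14$. They are the two pools compared in Section 2. Give each total weight $2/R$. For each remaining label $\ell$, add the atom $e_\ell$ with weight $1/R$. The trio sketches remain equal, and the pool with $R$ atoms is $\frac14$-competent. Apply (1) to the other pool with $w=\frac1{4R}$ and $s^2=\frac18$. ∎

## S3 Theorem 2: quartets of competent classifiers

Until the proof of part (b), $C$ denotes constants that depend only on $\gamma$. With repeats allowed, $\operatorname{rms}d_\gamma(I)\le5\eta$.

The *table* of a classifier is $J(\ell,a)=P_\ell A(a|\ell)$. For two tables, the triangle inequality gives
$$\|P-P'\|_1\le\|J-J'\|_1,\qquad \sum_\ell P_\ell\|A(\cdot|\ell)-A'(\cdot|\ell)\|_1\le2\|J-J'\|_1.\tag{2}$$
A competent matrix satisfies $\|\mathrm{Id}-A\|_{1\to1}\le1-2\gamma$, so $\|A^{-1}\|_{1\to1}\le1/(2\gamma)$.

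### S3.1 Gluing the local solutions

**Lemma 2.** *If $\theta$ and $\theta'$ are $\gamma$-competent points for a trio, their corresponding tables differ by at most $\|T_\theta-T_{\theta'}\|_1/(2\gamma^3)$ in $\ell_1$.*

*Proof.* By symmetry, consider the third classifier, with columns $c_\ell$ and $c'_\ell$. Put $\epsilon=\|T_\theta-T_{\theta'}\|_1/(4\gamma^2)$ and
$$K_{\ell m}=P_\ell\,(A_2'^{-1}A_2)_{m\ell},\qquad K'_{\ell m}=P'_m\,(A_1^{-1}A'_1)_{\ell m}.$$
The row sums of $K$ are $P$, and the column sums of $K'$ are $P'$. Applying $A_1^{-1}\otimes A_2'^{-1}\otimes\mathrm{Id}$ to $T_\theta-T_{\theta'}$ gives
$$\sum_{\ell,m}\|K_{\ell m}c_\ell-K'_{\ell m}c'_m\|_1\le\epsilon.$$

Summing coordinates shows that $\sum|K_{\ell m}-K'_{\ell m}|\le\epsilon$. Therefore $\sum|K_{\ell m}|\,\|c_\ell-c'_m\|_1\le2\epsilon$. For $\ell\ne m$, competence gives $\|c_\ell-c'_m\|_1\ge4\gamma$. So the off-diagonal entries of $K$ have absolute sum at most $\epsilon/(2\gamma)$, and those of $K'$ at most $\epsilon/(2\gamma)+\epsilon$. Using the row and column sums,
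$$\sum_\ell\|P_\ell c_\ell-P'_\ell c'_\ell\|_1\le2\epsilon+\epsilon/\gamma\le2\epsilon/\gamma.\qquad∎$$

**Lemma 3.** *There is one $\gamma$-competent point $(P;A_1,\dots,A_N)$ whose quartet sketches $T_I$ satisfy $\operatorname{rms}\|f_I-T_I\|_1\le C\eta$. Its tables are within $C\eta$, in rms, of those fitted by the quartets.*

*Proof.* Fix a minimizer $\theta^I$ for every ordered quartet. Write $P^I$ for its prevalences and $J^I_t$ for its table in position $t$. If $I$ and $I'$ share a trio, Lemma 2 shows that their prevalences and their tables on that trio differ by at most $C(d_\gamma(I)+d_\gamma(I'))$.

Two independent random quartets are joined by four replacements of a single entry. Every quartet on this path is uniformly distributed, so $\operatorname{rms}\|P^I-P^{I'}\|_1\le C\eta$. Fixing the best $I'$ gives $P$.

Next let $I$ and $I'$ have a common random classifier in positions $t$ and $1$, and be otherwise independent. They are joined by one reordering and three replacements that keep this classifier. So $\operatorname{rms}\|J^I_t-J^{I'}_1\|_1\le C\eta$.

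For each classifier $i$, fix the $I'$ starting with $i$ that minimizes the sum over $t$ of the conditional mean squares. Call its first table $J_i$ and its first matrix $A_i$. Then $\operatorname{rms}\|J^I_t-J_{i_t}\|_1\le C\eta$ for each $t$.

In $T_{\theta^I}$, replace the four matrices by the $A_{i_t}$ one at a time, and then replace $P^I$ by $P$. By (2), each step costs at most $C\eta$ in rms. The same replacements prove the claim about tables. ∎

Call this point the *model*. If $|F_I|\le w_I$, Lemma 3 and Cauchy–Schwarz give
$$\Big|\mathbb E\operatorname{avg}_IF_I(X_I)-\operatorname{avg}_I\sum_aT_I(a)F_I(a)\Big|\le C\eta\,\operatorname{rms}w.\tag{3}$$
This applies to any product of averages that involves at most four classifier positions. To find its model mean given a label, replace each average by its conditional mean.

### S3.2 Constructing the key

Define the debiased vote
$$S=\operatorname{avg}_iA_i^{-1}e_{X_i}.$$
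Each term has $\ell_1$ norm at most $1/(2\gamma)$, and has model mean $e_\ell$ given label $\ell$. The $\ell_1$ bound keeps all sums over labels below bounded independently of $R$.

On each item let $e_Z$ be a coordinate vector nearest to $S$, and put $r=S-e_Z$. Consider the quartic
$$q(S)=\sum_\ell S_\ell^2(1-S_\ell)^2+(\|S\|^2-1)^2.$$

We claim that $\|r\|^2\le Cq(S)$. Round each coordinate of $S$ to $0$ or $1$, and call the result $v$. Then $\|S-v\|^2\le4q(S)$, which proves the claim if $v$ has exactly one nonzero entry. Otherwise $\sqrt2-1\le|\|v\|-1|\le3\sqrt{q(S)}$, and the claim follows because $r$ is bounded.

The model mean of $q(S)$ is zero. By (3),
$$\mathbb E\|r\|^2\le C\eta.\tag{4}$$

Call $L_\ell=\operatorname{avg}_i\psi_i(\ell,X_i)$ a *centered score* if $\sum_aA_i(a|\ell)\psi_i(\ell,a)=0$ for all $i$ and $\ell$. Suppose $|\psi_i|\le w_i$. The quartic $\sum_\ell S_\ell^2L_\ell^2$ has model mean zero. Also $L_Z^2\le2S_Z^2L_Z^2+2r_Z^2L_Z^2$ and $|L_Z|\le\operatorname{rms}w$. So (3) and (4) give
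$$\mathbb EL_Z^2\le C\eta\,(\operatorname{rms}w)^2.\tag{5}$$

Take $\psi_i(\ell,a)=\mathbf 1_{a=\ell}-A_i(\ell|\ell)$. If $Z$ receives at most half the votes, then $|L_Z|\ge\gamma$. Therefore
$$\Pr(Z\ne M)\le C\eta.\tag{6}$$

### S3.3 The key makes pairs independent

Let $D_{ij}$ be the $\ell_1$ distance between the joint frequencies of $(Z,X_i,X_j)$ and the model table $P_\ell A_i(a|\ell)A_j(b|\ell)$. Put $\zeta=\min(\sqrt R\,\eta,\sqrt\eta)$. Since $\eta\le3$, we have $\eta\le C\zeta$. We show that
$$\operatorname{rms}D_{ij}\le C\zeta.\tag{7}$$

By duality, it is enough to compare the test and model means of $\operatorname{avg}_{ij}\phi_{ij}(Z,X_i,X_j)$, where $|\phi_{ij}|\le w_{ij}$ and $\operatorname{rms}w\le1$. Taking successive conditional means in the model, write
$$\phi_{ij}(\ell,a,b)=\phi^0_{ij}(\ell)+\phi^1_{ij}(\ell,a)+\phi^2_{ij}(\ell,a,b).$$
Here $\phi^1$ has mean zero in $a$ under $A_i(\cdot|\ell)$, and $\phi^2$ has mean zero in $b$ under $A_j(\cdot|\ell)$. All three parts are bounded by $2w_{ij}$.

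Denote their averages, evaluated at the decisions, by $H_\ell$, $L_\ell$ and $U_\ell$. These are bounded by 2. The model mean we must match is $\sum_\ell P_\ell H_\ell$.

For the first two parts use $g(s)=3s^2-2s^3$. It fixes $0$ and $1$ and has zero derivative at both, so
$$\sum_\ell|g(S_\ell)-\mathbf 1_{Z=\ell}|\le C\|r\|^2.$$
The statistic $\sum_\ell g(S_\ell)(H_\ell+L_\ell)$ uses at most four positions and has model mean $\sum_\ell P_\ell H_\ell$. By (3) and (4), $\mathbb E(H_Z+L_Z)$ is within $C\eta$ of that value.

The third part already uses two positions, so only two remain. Use the identity
$$\sum_\ell S_\ell^2U_\ell=U_Z+2r_ZU_Z+\sum_\ell r_\ell^2U_\ell.$$
Its left side has model mean zero. Hence
$$|\mathbb EU_Z|\le C\eta+C\sqrt\eta\,(\mathbb EU_Z^2)^{1/2}.$$

The last factor is at most 2. For a second bound, observe that $L^{i,a}_\ell=\operatorname{avg}_j\phi^2_{ij}(\ell,a,X_j)$ is a centered score for each fixed $i$ and $a$, and that $U_Z=\operatorname{avg}_iL_Z^{i,X_i}$. By (5),
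$$(\mathbb EU_Z^2)^{1/2}\le\operatorname{avg}_i\Big(\sum_a\mathbb E(L_Z^{i,a})^2\Big)^{1/2}\le C\sqrt{R\eta}.$$
This proves (7).

### S3.4 Completing the proof

By (2), a joint table of $(Y,X_i,X_j)$ within $\epsilon$ of a conditionally independent table has $\Gamma_{ij}(Y)\le6\epsilon$. Replacing $Z$ by $Y$ moves the joint table by at most $2\Pr(Y\ne Z)$. So (6) and (7) give, for every key,
$$\Gamma(Y)\le C\big(\zeta+\Pr(Y\ne M)\big).$$
This proves the bound on $\Gamma(M)$ in (a) and the upper bound in (b). The claim about fitted tables follows from Lemma 3, (6), and (7) after summing out $X_j$.

Now let $Y$ be $\gamma$-competent. Its evaluation point is admissible in the definition of $d_\gamma$, so Lemma 1 gives $\delta\le C_R(\Gamma(Y)+N^{-1/2})$.

Given $Y$, the share of correct votes has mean at least $\frac12+\gamma$. Its expected conditional variance is at most $\Gamma(Y)+1/N$. Chebyshev's inequality, as in [4], gives
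$$\Pr(Y\ne M)\le\gamma^{-2}\big(\Gamma(Y)+1/N\big).$$
These two estimates prove the lower bound in (b). ∎

## S4 Theorem 3: ensembles of 2R arbitrary classifiers

The converse statement is Lemma 1 applied to an optimal key. We prove the main bound. Constants $c,C>0$ now depend only on $R$. We may assume $\tau\le2$, and we put $\rho'=\rho+1/N$.

A *probe* is a pair $p=(i,a)$ of a classifier and a label. Its response is $x_p=\mathbf 1_{X_i=a}$. From here on, averages and probabilities involving probes refer to independent uniform probes.

Each item gives a vector $x(\omega)$ in the Hilbert space with norm $|v|^2=\operatorname{avg}_pv_p^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its covariance, with orthonormal eigenvectors $u_j$. Define
$$z_j=\langle u_j,x-\mathbb Ex\rangle,\qquad m=\mathbb Ex+\sum_{j<R}z_ju_j,\qquad y=x-m.$$
On every item, $|x|\le1$, $|y|\le1$ and $|m|\le2$. The two quantities to control are
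$$t=\Big(\sum_{j\ge R}\lambda_j^2\Big)^{1/2},\qquad \kappa=\min_{c_1,\dots,c_R}\mathbb E\min_\ell|m-c_\ell|^2\le1.$$

Let $Y$ assign each item to a nearest optimal center. In the positive semidefinite order,
$$\Pr(Y=\ell)\operatorname{Cov}(x|Y=\ell)\preceq2\,\mathbb E\operatorname{Cov}(m|Y)+2\operatorname{Cov}(y).$$
The right side has Hilbert–Schmidt norm at most $2\kappa+2t$, and that norm is monotone on positive semidefinite operators. Summing over labels gives
$$\Gamma(Y)\le C(\kappa+t).\tag{8}$$

### S4.1 The votes have few principal components

Call a list of $2R$ probes *good* if its classifiers are distinct and have residual at most $\tau$. A random list is good except with probability $C\rho'$.

Let $G_r$ be the $r\times r$ matrix with entries $\operatorname{Cov}(x_{p_a},x_{q_b})$, for random probes $p_1,\dots,p_r,q_1,\dots,q_r$. Under an independent sketch with $R$ labels, the corresponding matrix has rank at most $R-1$. So $\sigma_R(G_R)\le3R\tau$ on good lists.

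Let $E_r$ be the $r$th elementary symmetric polynomial in the numbers $\lambda_j^2$. By Cauchy–Binet,
$$\det G_r=\sum_{|J|=r}\Big(\prod_{j\in J}\lambda_j\Big)\det[u_j(p_a)]_{j\in J,a}\,\det[u_j(q_b)]_{j\in J,b}.$$
The determinants for different $J$ are orthogonal functions of the probes, each with mean square $r!$. This gives the volume sampling identity
$$\operatorname{avg}(\det G_r)^2=(r!)^2E_r.$$

For a square matrix, $|\det G|\le\sigma_{\min}(G)\|\operatorname{adj}G\|_F$. Squaring and averaging gives
$$E_R\le9R^2\tau^2E_{R-1}+C\rho'.$$

On the other hand, $rE_r\ge t^2E_{r-1}$ for $r\le R$, because deleting any $r-1$ eigenvalues leaves a sum of squares of at least $t^2$. If $t^2>18R^3\tau^2$, these inequalities imply $t^2E_{R-1}\le C\rho'$, and hence $t^{2R}\le C\rho'$. In either case,
$$t\le C\big(\tau+\rho'^{\,1/(2R)}\big).\tag{9}$$

### S4.2 Poor clustering forces subspaces to grow

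Write $\Pi_W$ for the orthogonal projection on a subspace $W$ of $L^2(\Omega)$. We also regard each coordinate $m_p$ as a multiplication operator on $L^2(\Omega)$.

**Lemma 4.** *If $W$ contains the constants and has dimension $r\le R$, then*
$$\operatorname{avg}_p\|(1-\Pi_W)\,m_p\,\Pi_W\|^2\ge c\kappa.$$

*Proof.* These operators have rank at most $R$, so we may use the Hilbert–Schmidt norm instead. Let $K(\omega,\omega')$ be the kernel of $\Pi_W$. Expanding the norm gives
$$v:=\operatorname{avg}_p\|(1-\Pi_W)m_p\Pi_W\|_F^2=\tfrac12\,\mathbb E_{\omega,\omega'}\big[K(\omega,\omega')^2\,|m(\omega)-m(\omega')|^2\big].$$

Since $1\in W$, we have $K(\omega,\omega)\ge1$. The functions $g_\omega=K(\omega,\cdot)/\sqrt{K(\omega,\omega)}$ are unit vectors in $W$. Draw $\omega_1,\dots,\omega_r$ independently with density $K(\omega,\omega)/r$. Each $g_{\omega_a}$ then has second moment $\Pi_W/r$.

It follows that the squared determinant of these $r$ vectors has mean $c_0=r!/r^r$. It is at most one, so it is at least $c_0/2$ with probability at least $c_0/2$. The quantity
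$$Q=\sum_{a=1}^r\mathbb E\big[g_{\omega_a}^2\,|m-m(\omega_a)|^2\big]$$
has mean $2v$. So some draw has squared determinant at least $c_0/2$ and $Q\le4v/c_0$.

For that draw, the $g_{\omega_a}$ form a basis of $W$ with least singular value at least $c$. Thus $1=\sum_ab_ag_{\omega_a}$ with $\|b\|\le C$. By Cauchy–Schwarz, $\sum_ag_{\omega_a}^2\ge c$ on every item. Using the $m(\omega_a)$ as centers gives $\kappa\le CQ\le Cv$. ∎

### S4.3 Products of R probes reach rank R + 1

For a list $\mathbf p=(p_1,\dots,p_k)$, let $\Phi_{\mathbf p}:\mathbb R^{2^k}\to L^2(\Omega)$ have the columns
$$\prod_{a\in J}x_{p_a},\qquad J\subseteq\{1,\dots,k\}.$$
Define $\Psi_{\mathbf p}$ in the same way with $m$ in place of $x$.

Let $\mathcal V$ be the space of polynomials of degree at most $R$ in $z_1,\dots,z_{R-1}$. Its dimension $D$ is at most $\binom{2R-1}R$. It contains the columns of $\Psi_{\mathbf p}$ whenever $k\le R$.

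**Lemma 5.** *Over lists of length $R$,*
$$\operatorname{rms}\sigma_{R+1}(\Pi_{\mathcal V}\Phi_{\mathbf p})\ge c\kappa^{R/2}-C\sqrt t.$$

*Proof.* We first bound the effect of $y$. For every $g\in L^2(\Omega)$,
$$\operatorname{avg}_p\langle y_p,g\rangle^2\le\lambda_R\|g\|^2\le t\|g\|^2.$$

Let $F$ be a product of at most $R$ factors of the forms $m_p$ and $y_p$, with independent probes and at least one factor $y_p$. Average first over that factor's probe. Then average over the others, using $|m|\le2$ and $|y|\le1$. This gives $\operatorname{avg}\langle F,g\rangle^2\le Ct\|g\|^2$. Summing over an orthonormal basis of $\mathcal V$ gives $\operatorname{rms}\|\Pi_{\mathcal V}F\|\le C\sqrt t$.

Let $B_p$ be the operator $g\mapsto\Pi_{\mathcal V}(x_pg)$. Its norm is at most one. Expanding $x=m+y$, we obtain
$$\operatorname{rms}\|\Pi_{\mathcal V}\Phi_{\mathbf p}-\Psi_{\mathbf p}\|\le C\sqrt t\qquad(k\le R),\tag{10}$$
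$$\operatorname{rms}\|(B_p-m_p)\Psi_{\mathbf p}\|\le C\sqrt t\qquad(k<R).\tag{11}$$

For a list of length $k$, put $s(\mathbf p)=\min\big(1,\sigma_{k+1}(\Psi_{\mathbf p})\big)$. The empty list has $s=1$. Fix a list of length $k<R$ with $s=s(\mathbf p)>0$, and write $\Psi=\Psi_{\mathbf p}$.

The span of the top $k+1$ left singular vectors of $\Psi$ contains a $k$-dimensional subspace orthogonal to the constants. Add the constants to this subspace to obtain $W$. The function $1$ is a column of $\Psi$, so every $g\in W$ equals $\Psi b$ for some $\|b\|\le2\|g\|/s$.

Add a probe $p$, and put
$$\beta=\|(1-\Pi_W)B_p\Pi_W\|\le1,\qquad\Delta=\|(B_p-m_p)\Psi\|.$$
If $\beta>0$, choose a unit $g\in W$ that attains it. The unit vector
$$g'=\frac{B_pg-\Pi_WB_pg}\beta$$
is orthogonal to $W$. It has a preimage of norm at most $4/(s\beta)$ under the block matrix $[\Psi,\ B_p\Psi]$. So every unit vector of $W\oplus\mathbb Rg'$ has a preimage of norm at most $6/(s\beta)$. Therefore
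$$\sigma_{k+2}\big([\Psi,\ B_p\Psi]\big)\ge s\beta/6,$$
which also holds when $\beta=0$.

The matrix $\Psi_{(\mathbf p,p)}=[\Psi,\ m_p\Psi]$ differs from this block matrix by $\Delta$ in norm. The preimage bound on $W$ gives $s\beta\ge s\|(1-\Pi_W)m_p\Pi_W\|-2\Delta$. Hence
$$s(\mathbf p,p)+2\Delta\ge\frac{s(\mathbf p)}6\,\|(1-\Pi_W)m_p\Pi_W\|.$$

The space $W$ does not depend on $p$, and its dimension is $k+1\le R$. Let $s_k$ be the rms of $s$ over lists of length $k$. Lemma 4 and (11) give
$$s_{k+1}\ge c\sqrt\kappa\,s_k-C\sqrt t.$$
Iterate from $s_0=1$ and apply (10). ∎

### S4.4 Transferring the rank to an observed sketch

A sketch reveals $\Phi_{\mathbf p}^*\Phi_{\mathbf q}$ for two different lists. This matrix need not be positive semidefinite, and it can have low rank even when both factors have high rank. The last lemma limits how often that happens.

**Lemma 6.** *Let $\Phi,\Phi'$ be the matrices of two independent lists of $R$ probes, and put $r=R+1$. Suppose $\sigma_r(\Pi_{\mathcal V}\Phi)\ge s>0$ with probability at least $\pi$. Then $\sigma_r(\Phi^*\Phi')\ge cs^2$ with probability at least $c\pi^2s^{4r}$.*

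*Proof.* On the given event, choose a matrix $L_0$ with $\|L_0\|\le1/s$ such that $\Pi_{\mathcal V}\Phi L_0$ has $r$ orthonormal columns. Write these columns in a fixed orthonormal basis of $\mathcal V$. By Cauchy–Binet, some $r\times r$ submatrix has determinant at least $2^{-D/2}$ in absolute value. Its norm is at most one, so its inverse has norm at most $2^{D/2}$.

The same basis vectors $h_1,\dots,h_r$ serve on an event of probability at least $2^{-D}\pi$. Condition each list on this event. The two lists remain independent and identically distributed.

Multiplying $L_0$ by the inverse submatrix gives $L$ with $\|L\|\le C/s$ such that the columns $g_b$ of $\Phi L$ satisfy
$$\langle h_a,g_b\rangle=\mathbf 1_{a=b}.$$
Use primes for the second list, and put
$$H=(\Phi L)^*\Phi'L',\qquad w=g_1\wedge\dots\wedge g_r,\qquad \Lambda=\operatorname{avg}ww^*.$$
Then $\det H=\langle w,w'\rangle$ and $\langle w,h_1\wedge\dots\wedge h_r\rangle=1$. Thus
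$$\operatorname{avg}(\det H)^2=\|\Lambda\|_F^2\ge1.$$

Let $\iota_a$ denote contraction with $h_a$. It has norm at most one and, up to sign, deletes $g_a$ from $w$. So the cofactors of $H$ are $\pm\langle\iota_aw,\iota_bw'\rangle$. Each has mean square
$$\langle\iota_a\Lambda\iota_a^*,\ \iota_b\Lambda\iota_b^*\rangle_F\le\|\Lambda\|_F^2.$$
Consequently $\operatorname{avg}\|\operatorname{adj}H\|_F^2\le r^2\operatorname{avg}(\det H)^2$.

Since $|\det H|\le\sigma_r(H)\|\operatorname{adj}H\|_F$, pairs with $\sigma_r(H)<1/(2r)$ contribute at most a quarter of $\operatorname{avg}(\det H)^2$. The other pairs contribute at least $3/4$. We always have $(\det H)^2\le Cs^{-4r}$, so these other pairs have conditional probability at least $cs^{4r}$. For them,
$$\sigma_r(\Phi^*\Phi')\ge\frac{\sigma_r(H)}{\|L\|\,\|L'\|}\ge cs^2.$$
Removing the conditioning costs a factor $c\pi^2$. ∎

*Proof of Theorem 3.* Each entry of $\Phi_{\mathbf p}^*\Phi_{\mathbf q}$ is the frequency of an event in the sketch of the $2R$ classifiers involved. Under an independent sketch, this matrix is a sum of $R$ matrices of rank at most one. So on good lists
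$$\sigma_{R+1}(\Phi_{\mathbf p}^*\Phi_{\mathbf q})\le2^R\tau.\tag{12}$$

By Lemma 5, either $\kappa^R\le Ct$, or the rms of $\sigma_{R+1}(\Pi_{\mathcal V}\Phi_{\mathbf p})$ is at least $2s$ with $s=c\kappa^{R/2}$. Consider the second case. The singular value is at most $2^{R/2}$, so it is at least $s$ with probability at least $cs^2$. Lemma 6 then shows that
$$\sigma_{R+1}(\Phi_{\mathbf p}^*\Phi_{\mathbf q})\ge c\kappa^R\quad\text{with probability at least }c\kappa^{2R(R+2)}.$$
Comparing with (12), either $\kappa^R\le C\tau$ or $\kappa^{2R(R+2)}\le C\rho'$.

In all cases, (9) now gives
$$\kappa+t\le C\Big(\tau^{1/R}+\rho'^{\,1/(2R(R+2))}\Big).$$
The theorem follows from (8). ∎

### S4.5 Nearly independent keys agree

Let $Y$ and $Y'$ be any two keys. The difference $\mathbb E[x|Y]-\mathbb E[x|Y']$ lies in a fixed subspace of dimension at most $2R$. It also equals
$$\big(x-\mathbb E[x|Y']\big)-\big(x-\mathbb E[x|Y]\big).$$
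The covariance of $x-\mathbb E[x|Y]$ has norm at most $\Gamma(Y)+N^{-1/2}$, and likewise for $Y'$. Projecting both terms on the subspace gives
$$\mathbb E\big|\mathbb E[x|Y]-\mathbb E[x|Y']\big|^2\le4R\big(\Gamma(Y)+\Gamma(Y')+2N^{-1/2}\big).$$

The coordinates of $\mathbb E[x|Y]$ are the confusion probabilities $A_i(a|Y)$. So if the true key is nearly independent and the pool is large, the key of Theorem 3 assigns nearly the true confusion probabilities to most classifiers on most items.
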